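# Instrumental Variables Estimation of Correlated Random Coefficients without Trimming: A Sharp Root-n Condition and Optimal Rates for Every First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the average coefficients in a correlated random coefficients model in which estimated conditional ranks serve as control functions. The theory of Masten and Torgovitsky covers a trimmed average, one basic endogenous variable and a uniformly relevant instrument. We show that the untrimmed average is $\sqrt n$–estimable if and only if the inverse of the regressors' conditional second moment matrix is integrable. In that case an averaged spline with a fixed penalty is asymptotically normal, for any number of endogenous variables. Given $\sqrt n$–consistent ranks, the same estimator attains the minimax rate for every first stage, including crossing, weak and partly irrelevant ones. A single confidence interval is valid whether or not the rate is parametric. With one endogenous variable we need only one square integrable derivative of the conditional mean coefficients. This is sharp: with less smoothness, estimating the ranks can cost a power of $n$, which we compute.

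## 1 Introduction

The simplest correlated random coefficients model is
$$Y=B_0+B_1X, \tag{1}$$
where the unobserved coefficients $B=(B_0,B_1)$ may be dependent with the treatment $X$. Two-stage least squares recovers the average partial effect $\mathbb E(B_1)$ when an instrument $Z$ moves everyone's treatment by the same amount (Heckman and Vytlacil, 1998), but in general not otherwise. Florens, Heckman, Meghir and Vytlacil (2008) and Imbens and Newey (2009) accommodate heterogeneous first stages by conditioning on the rank $R=F_{X|Z}(X|Z)$. Masten and Torgovitsky (2014, 2016) showed that this works with discrete instruments. With $W$ the vector of regressors, $\mathbb E(B)$ is identified when $P(r)\equiv\mathbb E[WW'|R=r]$ is invertible for almost every $r$.

The estimation theory stops short of this identification result. Theorem 3 of Masten and Torgovitsky (2014; henceforth MT) gives $\sqrt n$–asymptotic normality for a kernel estimator of $\mathbb E[B|R\in\mathcal R]$. The rank must be scalar. The set $\mathcal R$ must be known, and must stay away from $0$, from $1$ and from every point at which $P$ is singular. Both $P(r)$ and $\beta(r)\equiv\mathbb E[B|R=r]$ must have two continuous derivatives, and the bandwidth must undersmooth. MT name boundary effects, the bandwidth and prior knowledge of $\mathcal R$ as unresolved issues.

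We give an estimator of the untrimmed average that needs no bandwidth, no smoothness of $P$ and no knowledge of where the instrument is relevant. There are four main results.

1. The vector $\mathbb E(B)$ is $\sqrt n$–estimable if and only if $\mathbb E\operatorname{tr}P(R)^{-1}<\infty$. Our estimator is then asymptotically normal, for any number of endogenous variables (Theorem 1).
2. For every first stage, its error is within a constant of the minimax error for an analyst who knows the first stage. The bound holds in finite samples, and the constant does not depend on the strength of the instrument (Theorem 2).
3. One confidence interval is valid under the relevance condition used for identification, whatever the rate of convergence (Theorem 3).
4. For a scalar rank, one square integrable derivative of $\beta$ suffices. No lower order of smoothness does (Theorem 5).

A weighted version of the estimator reproduces the limit distribution of MT for trimmed averages and also handles unbounded $\beta$ (Theorem 4).

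Other work on this model has gone in different directions. Benson, Masten and Torgovitsky (2022) implement the kernel estimator. Newey and Stouli (2018) study identification and point to general series theory for a parametric rate. Theorem 1 gives the exact condition that such a rate requires. Chernozhukov et al. (2020) restrict $\beta$ parametrically, and Dong and Lee (2023) reweight ranks by the size of the first stage effect. Slow rates caused by near singularity are familiar from Khan and Tamer (2010) and, for panels, from Graham and Powell (2012) and Chen, Jin and Ren (2026).

Our method comes from the literature on minimax linear estimation (Donoho, 1994; Armstrong and Kolesár, 2018). With observed conditioning variables, Hirshberg, Maleki and Zubizarreta (2019) show that an averaged kernel ridge regression with a fixed penalty is asymptotically normal. Hirshberg and Wager (2021) show that minimax weights converge to a Riesz representer. Mou, Ding, Wainwright and Bartlett (2023) prove that kernel ridge regression is instance optimal without overlap. Our index $\varepsilon_n$ is a version of their variance functional, and their paper is the closest antecedent of Theorem 2.

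The new difficulty is that $R$ is estimated. The usual analysis of generated regressors expands a smoother around the true regressor (Mammen, Rothe and Schienle, 2012; Hahn and Ridder, 2013; see Bing, He and Wang, 2025, for prediction by kernel ridge regression). Here the limiting weights may be unbounded and nowhere continuous, or may have infinite variance. We instead control the effect of the rank errors uniformly over a Sobolev ball, and then argue by weak compactness.

Section 2 sets out the model and Section 3 the estimator. Section 4 contains the general results. Section 5 specializes to a binary instrument, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Model and Identification

Let $X\in\mathbb R^d$ collect the basic endogenous variables, let $Z$ collect the instruments and covariates, and write $S\equiv(X,Z)$. The outcome equation is
$$Y=W'B, \tag{2}$$
where $W\in\mathbb R^p$ is a known function of $S$. It may contain powers of $X$ and interactions with covariates. The conditional rank is $R\equiv F(S)\in[0,1]^d$, where $F$ has components $F_k(x,z)\equiv F_{X_k|Z}(x_k|z)$. We use $|\cdot|$ for the Euclidean norm.

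**Assumptions I.**

- **I1. (Existence of moments)** $\mathbb E|B|<\infty$.
- **I2. (First stage equation)** $X_k=h_k(Z,V_k)$ for $k\le d$, where $h_k$ is strictly increasing in the scalar $V_k$, and $V=(V_1,\dots,V_d)$ has a Lebesgue density.
- **I3. (Instrument exogeneity)** $(B,V)$ is independent of $Z$.
- **I4. (Scale)** $1\le|W|\le K$.
- **I5. (Instrument relevance)** $P(R)$ is invertible almost surely.

Apart from I4, these are the conditions under which MT identify $\mathbb E(B)$. When the model has an intercept, I4 is a normalization: if $W$ is unbounded, divide $Y$ and $W$ by $|W|$. This changes neither $B$ nor the null space of $P(r)$.

Under I2 and I3, $R_k=F_{V_k}(V_k)$. Hence $R$ has a Lebesgue density, which is uniform if $d=1$. Also, $(R,B)$ is independent of $Z$ and $S$ is a function of $(R,Z)$ (MT, Proposition 1). Therefore
$$Y=W'\beta(R)+U,\qquad \mathbb E[U|S]=0. \tag{3}$$
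We fix a unit vector $c$ and study $\theta\equiv c'\mathbb E(B)$.

Let $H$ be the Sobolev space of functions $b:[0,1]^d\to\mathbb R^p$ with $m$ square integrable derivatives. Its norm is $\|b\|^2=\sum_{|k|\le m}\int|\partial^kb|^2$ and its inner product is $\langle\cdot,\cdot\rangle$. Throughout, $m$ is an integer and
$$\text{either } d=m=1 \quad\text{or}\quad m>1+d/2 .$$
We extend elements of $H$ to $\mathbb R^d$ by a bounded linear operator. The Sobolev embedding theorem gives a constant $C_0$ with
$$|b(r)|\le C_0\|b\|,\qquad |b(r)-b(r')|\le C_0\|b\|\,|r-r'|^{1/2}. \tag{4}$$
If $m>1+d/2$, the Jacobians $\nabla b$ are also uniformly bounded and equicontinuous over $\|b\|\le1$.

Define $\ell(b)\equiv\mathbb E[c'b(R)]$ and $Q(b)\equiv\mathbb E[(W'b(R))^2]$, so that $\theta=\ell(\beta)$. We measure the strength of identification by
$$\varepsilon_n^2\equiv\sup_{b\in H\setminus\{0\}}\frac{\ell(b)^2}{nQ(b)+\|b\|^2}
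\qquad\text{and}\qquad \Omega\equiv\mathbb E[c'P(R)^{-1}c]\in(0,\infty].$$
The first is the largest change in $\theta$ that a smooth change in $\beta$ can produce while remaining hard to detect in $n$ observations. It is well defined even when I5 fails.

**Proposition 1.** *Under Assumptions I, $\Omega$ is the supremum of $\ell(b)^2/Q(b)$ over infinitely differentiable $b$ with $Q(b)>0$. Moreover, $n\varepsilon_n^2\uparrow\Omega$ and $\varepsilon_n\to0$.*

**Proof.** The Cauchy–Schwarz inequality gives $\ell(b)^2\le\Omega\,Q(b)$. Let $\gamma_k\equiv P^{-1}c\,\mathbb 1[|P^{-1}c|\le k]$. Then $\ell(\gamma_k)=Q(\gamma_k)\uparrow\Omega$. Each $\gamma_k$ is a mean square limit of smooth functions under the law of $R$, which proves the first claim. The second follows by exchanging the suprema over $n$ and $b$. For the third, write
$$\ell(b)=\mathbb E[\gamma_k(R)'P(R)b(R)]+\mathbb E\big[c'b(R)\mathbb 1[|P(R)^{-1}c|>k]\big].$$
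Thus $\varepsilon_n\le(Q(\gamma_k)/n)^{1/2}+C_0\mathbb P[|P(R)^{-1}c|>k]$ for every $k$. ∎

## 3 Estimation

The first step is to compute ranks $\hat R_i=\hat F(S_i)\in[0,1]^d$, where $\hat F$ depends only on $S_1,\dots,S_n$. If $Z$ is discrete, $\hat F$ can be the empirical distribution function within cells. With covariates, one can invert a linear quantile regression, as MT recommend. The second step is a varying coefficient spline:
$$\hat\beta\equiv\arg\min_{b\in H}\ \sum_{i=1}^n\big(Y_i-W_i'b(\hat R_i)\big)^2+\|b\|^2,\qquad
\hat\theta\equiv\hat\ell(\hat\beta), \tag{5}$$
where $\hat\ell(b)\equiv n^{-1}\sum_ic'b(\hat R_i)$. The penalty does not vary with $n$ or with the first stage. Multiplying it by a fixed positive number would change only the constants in our bounds.

The estimator is linear in the outcomes. Let $\hat g\in H$ solve
$$\hat\ell(b)=\sum_ia_iW_i'b(\hat R_i)+\langle\hat g,b\rangle\quad\text{for all }b\in H,\qquad a_i\equiv W_i'\hat g(\hat R_i). \tag{6}$$
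The Riesz representation theorem gives a unique solution. The first order condition for (5) then shows that $\hat\theta=\sum_ia_iY_i$. The sample counterpart of $\varepsilon_n^2$ is
$$\hat\varepsilon^2\equiv\hat\ell(\hat g)=\sum_ia_i^2+\|\hat g\|^2. \tag{7}$$

Computation takes one linear solve. Let $\mathsf k$ be the reproducing kernel of the scalar Sobolev space. For $d=m=1$ it is $\mathsf k(r,r')=\cosh(r\wedge r')\cosh(1-r\vee r')/\sinh1$. Then $a=(\mathsf K+I)^{-1}v$, where $\mathsf K_{ij}=\mathsf k(\hat R_i,\hat R_j)W_i'W_j$ and $v_j=n^{-1}\sum_i\mathsf k(\hat R_i,\hat R_j)c'W_j$. Also, $\hat\varepsilon^2=n^{-2}\sum_{i,j}\mathsf k(\hat R_i,\hat R_j)-v'a$.

The standard error uses a smoother pilot fit. Let $\tilde\beta$ solve (5) with penalty $n^{3/4}\|b\|^2$, and let $\tilde U_i\equiv Y_i-W_i'\tilde\beta(\hat R_i)$. Let $\tilde\nabla_i$ be the $p\times d$ matrix of difference quotients of $\tilde\beta$ at $\hat R_i$, using coordinate steps of length $n^{-1/2}$ that stay in the cube. Let $\hat\xi_j$ estimate the influence function $\xi_j$ of $\hat F$, defined in E4 below. Set
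$$\hat\zeta_{2j}\equiv c'\tilde\beta(\hat R_j)-\hat\ell(\tilde\beta)+\sum_i\Big(\frac cn-a_iW_i\Big)'\tilde\nabla_i\,\hat\xi_j(S_i),$$
$$\widehat{se}^2\equiv\sum_ia_i^2\tilde U_i^2+\|\hat g\|^2+\frac1{n^2}\sum_j\hat\zeta_{2j}^2. \tag{8}$$

## 4 Asymptotic Theory

Our lower bounds use the following models. For $b\in H$, let $\mathbb P_b$ keep the first stage and the law of $(Z,V)$, and set $B=b(R)+\eta$ with $\eta\sim N(0,I)$ independent of $(Z,V)$. Under $\mathbb P_b$ we have $\theta=\ell(b)$. We write $\mathbb E[\,\cdot\,|i]$ for expectation given observation $i$.

**Theorem 1.** *Suppose that Assumptions I and E hold.*

*(a) If $\Omega<\infty$, then*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n(\zeta_{1i}+\zeta_{2i})+o_{\mathbb P}(1)\rightsquigarrow N\big(0,\ \mathbb E\zeta_{1i}^2+\mathbb E\zeta_{2i}^2\big),$$
*where $\alpha_i\equiv W_i'P(R_i)^{-1}c$, $\ \zeta_{1i}\equiv\alpha_iU_i$ and*
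$$\zeta_{2i}\equiv c'\beta(R_i)-\theta+\mathbb E\big[(c-\alpha_jW_j)'\nabla\beta(R_j)\,\xi_i(S_j)\,\big|\,i\big]\qquad(j\ne i).$$

*(b) If $\Omega=\infty$, then for every sequence of estimators $\tilde\theta$ there is an infinitely differentiable $b$ such that $\sqrt n(\tilde\theta-\theta)$ is not bounded in probability under $\mathbb P_b$. This includes estimators that use the true first stage.*

**Assumptions E.**

- **E1. (Random sample)** The observations $(Y_i,S_i)$ are i.i.d.
- **E2. (Smoothness)** $\beta$ has a version in $H$.
- **E3. (Conditional variance)** $\mathbb E[U^2|S]\le\sigma^2<\infty$.
- **E4. (Rank estimation)** The process $G_n\equiv\sqrt n(\hat F-F)$ is asymptotically tight in the supremum norm on the support of $S$. In that norm, $G_n=n^{-1/2}\sum_j\xi_j+o_{\mathbb P}(1)$. Here $\xi_j(x,z)$ is a measurable function of $(S_j,x,z)$ with mean zero and $\sup_{x,z}\mathbb E|\xi_j(x,z)|^2<\infty$.

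The expansion in (a) is linear in $c$, so it gives joint normality for all of $\mathbb E(B)$ when $\mathbb E\operatorname{tr}P(R)^{-1}<\infty$. The matrix $P(r)$ may be discontinuous, and its inverse may be unbounded. The models in (b) satisfy Assumptions I and E, so the condition $\Omega<\infty$ cannot be weakened. It is classical that an infinite information bound rules out regular estimators (van der Vaart, 1991). Part (b) applies to all estimators.

Two of our conditions differ in kind from those of MT. The conditional variance bound E3 replaces their fourth moment conditions, and tightness in E4 replaces their entropy condition.

One reason MT trim is that standard expansions for quantile regression exclude extreme ranks. The next result verifies E4 over all ranks.

**Proposition 2.** *Under I2, I3 and E1, Assumption E4 holds in each of the following cases.*

*(a) $Z$ has finite support and $\hat F$ consists of the empirical distribution functions within cells. Then $\xi_{jk}(x,z)=\mathbb 1[Z_j=z](\mathbb 1[X_{jk}\le x_k]-F_k(x,z))/\mathbb P[Z=z]$.*

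*(b) $d=1$, $Z$ is bounded and contains a constant, and $\mathbb E(ZZ')$ is invertible. Also, $X=Z'\pi(R)$, where $\pi$ is continuously differentiable on $[0,1]$ and $z'\dot\pi(r)\ge c_0>0$. The estimator is $\hat F(x,z)=\int_0^1\mathbb 1[z'\hat\pi(u)\le x]\,du$, with $\hat\pi(u)$ the linear quantile regression coefficient. Then, with $r=F(x,z)$ and $J(r)\equiv\mathbb E[ZZ'/Z'\dot\pi(r)]$,*
$$\xi_j(x,z)=\frac{z'J(r)^{-1}Z_j}{z'\dot\pi(r)}\big(\mathbb 1[R_j\le r]-r\big).$$

The estimator in (b) is that of Chernozhukov, Fernández-Val and Galichon (2010). When $d=1$, both cases satisfy $\mathbb E[\xi_i(S_j)|i,R_j=r]=\mathbb 1[R_i\le r]-r$. Integration by parts then reduces $\zeta_{2i}$ to $-\mathbb E[\alpha_jW_j'\dot\beta(R_j)\xi_i(S_j)|i]$. The limit in Theorem 1 is thus the formula of MT evaluated at $\mathcal R=[0,1]$, a choice that their theorem excludes.

The next theorem describes the same estimator without any relevance condition.

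**Theorem 2.** *Suppose that I1–I4 and E1–E3 hold, and let $n\ge1$.*

*(a) Suppose that $\|\beta\|\le L$ and $\mathbb P[\max_i|\hat R_i-R_i|>M/\sqrt n]\le\delta$, where $\delta>0$. There is a constant $C$, depending only on $(\delta,M,L,\sigma,K,m,d)$, such that with probability at least $1-2\delta$,*
$$|\hat\theta-\theta|\le C\hat\varepsilon\qquad\text{and}\qquad\hat\varepsilon\le C\varepsilon_n .$$

*(b) Every estimator $\tilde\theta$, including one that uses the true first stage, satisfies*
$$\sup_{\|b\|\le1}\mathbb P_b\big[|\tilde\theta-\theta|\ge\varepsilon_n/2\big]\ge1/4 .$$

Thus $\varepsilon_n$ is the minimax rate for each first stage separately, and $\hat\theta$ attains it without knowing which first stage generated the data. If $Z$ has finite support, the Dvoretzky–Kiefer–Wolfowitz inequality gives an $M$ that depends only on $\delta$, $d$ and the smallest cell probability. The theorem then holds uniformly over all functions $h_k$, including weak instrument sequences. In particular, $\hat\theta\pm C\hat\varepsilon$ has uniform finite sample coverage.

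That interval is conservative and requires bounds on $L$ and $\sigma$. The standard error (8) needs neither.

**Theorem 3.** *Suppose that Assumptions I and E hold, that $\mathbb E[U^2|S]$ is bounded away from zero and that $\mathbb E[U^4|S]$ is bounded. Suppose also that*
$$\max_i\frac1n\sum_j|\xi_j(S_i)|^2=O_{\mathbb P}(1),\qquad\max_i\frac1n\sum_j|\hat\xi_j(S_i)-\xi_j(S_i)|^2=o_{\mathbb P}(1). \tag{9}$$
*Then $\widehat{se}=O_{\mathbb P}(\varepsilon_n)$, and for every $z>0$,*
$$\liminf_{n\to\infty}\mathbb P\big[|\hat\theta-\theta|\le z\,\widehat{se}\big]\ge\mathbb P\big[|N(0,1)|\le z\big].$$
*If $\Omega<\infty$, then $(\hat\theta-\theta)/\widehat{se}\rightsquigarrow N(0,1)$.*

The sample analog of $\xi_j$ in Proposition 2(a) satisfies (9). Unlike Theorem 2, this result concerns a fixed data generating process.

Assumption E2 makes $\beta$ bounded, which fails in Gaussian designs. It is also more than a trimmed average should require. Damping the outcome deals with both points.

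Let $d=m=1$, and let $\mathcal R\subseteq[0,1]$ have Lebesgue measure $\lambda(\mathcal R)>0$. Choose an absolutely continuous weight $\omega\ge0$ on $[0,1]$. Choose also an increasing bijection $\psi$ of $[0,1]$ whose derivative on $(0,1)$ is continuous and bounded away from zero. Put $T\equiv\psi(R)$, $\hat T_i\equiv\psi(\hat R_i)$ and $\mathcal J\equiv\{\omega>0\}$. Let $H_{\mathcal J}$ consist of the elements of $H$ that vanish off $\mathcal J$, and define
$$\hat b\equiv\arg\min_{b\in H_{\mathcal J}}\sum_i\big(\omega(\hat T_i)Y_i-W_i'b(\hat T_i)\big)^2+\|b\|^2,\qquad
\hat\theta_{\mathcal R}\equiv\frac1{\lambda(\mathcal R)}\int_{\mathcal R}\frac{c'\hat b(\psi(r))}{\omega(\psi(r))}\,dr .$$

**Theorem 4.** *Under I1–I4, E1 and Assumptions W,*
$$\sqrt n\big(\hat\theta_{\mathcal R}-c'\mathbb E[B|R\in\mathcal R]\big)\rightsquigarrow N\big(0,\lambda(\mathcal R)^{-2}\mathbb E\zeta_i^2\big),$$
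*where $\zeta_i\equiv\mathbb 1[R_i\in\mathcal R]\alpha_iU_i-\mathbb E\big[\mathbb 1[R_j\in\mathcal R]\alpha_jW_j'\dot\beta(R_j)\xi_i(S_j)\,|\,i\big]$ for $j\neq i$.*

**Assumptions W.**

- **W1. (Damped coefficients)** $b^*\equiv\omega\cdot(\beta\circ\psi^{-1})$ belongs to $H_{\mathcal J}$, and $\omega(T)^2\mathbb E[U^2|S]$ is bounded.
- **W2. (Weight)** For some $t_0>0$, the function $\bar\omega(t)\equiv\sup_{0<|t'-t|\le t_0}|\omega(t')-\omega(t)|/|t'-t|$ satisfies $\mathbb E[\bar\omega(T)^2Y^2]<\infty$.
- **W3. (Relevance)** $P(R)$ is almost surely invertible on $\{T\in\mathcal J\}$, and $\int_{\mathcal R}c'P(r)^{-1}c\,\omega(\psi(r))^{-2}dr<\infty$.
- **W4. (Rank estimation)** E4 holds for $\psi\circ\hat F$ as an estimator of $\psi\circ F$, with influence function $\dot\psi(F)\xi_j$.

The limit is the one in Theorem 3 of MT. For their trimmed parameter, take $\psi(r)=r$ and a smooth $\omega$ that equals one on $\mathcal R$ and vanishes outside a small neighborhood of it. Then W1–W3 concern only ranks near $\mathcal R$. If $\hat F$ is uniformly consistent, the same is true of W4, because observations with $\hat R_i\notin\mathcal J$ do not affect $\hat b$.

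## 5 A Binary Instrument

Consider model (1) with $\mathbb P[Z=0]=\mathbb P[Z=1]=1/2$ and $\theta=\mathbb E(B_1)$. Let $q_z$ be the quantile function of $X$ given $Z=z$, and let $\Delta\equiv q_1-q_0$. If $X$ is bounded and $W=(1,X)'$, then
$$\Omega=4\int_0^1\Delta(r)^{-2}dr .$$
So if the quantile functions meet at a point where they are differentiable, $\theta$ is not $\sqrt n$–estimable, although it may well be identified.

The Gaussian simulation design of MT illustrates both possibilities. There $X=0.2Z+\gamma ZV+V$, and $B$ is linear in $V$ up to independent Gaussian noise. If $\gamma=0.4$, the quantile functions cross at $V=-0.5$, and Theorem 1(b) applies to that first stage. If $\gamma=0$, Theorem 4 gives a $\sqrt n$–normal estimator of the untrimmed average. We verify this in Appendix A for empirical ranks and
$$\psi(r)=\tfrac12\big(r^{2/3}+1-(1-r)^{2/3}\big),\qquad\omega(t)=(t(1-t))^{2/3}. \tag{10}$$

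We now compute the rate at a crossing of order $\kappa>0$. Fix
$$q_0(r)=r,\qquad\Delta(r)=\operatorname{sgn}(r-\tfrac12)\,|r-\tfrac12|^\kappa ,$$
so that $\Omega<\infty$ exactly when $\kappa<1/2$. For a positive integer $s$, let $\|\cdot\|_s$ be the Sobolev norm of order $s$. For $0\le s\le1$, let $\|b\|_s^2\equiv\sum_{k\ge0}(1+\pi^2k^2)^s|b_k|^2$, where the $b_k$ are the coefficients of $b$ in the orthonormal cosine basis. The two definitions agree at $s=1$.

To capture uncertainty about the first stage, let $\mathcal P_n(s)$ contain all models satisfying I1–I3 with $\|\beta\|_s\le1$, $\mathbb E[U^2|S]\le5$ and $X=q_Z(\rho_Z(R))$. Here $\rho_0$ and $\rho_1$ range over continuously differentiable bijections of $[0,1]$ with $\sup|\dot\rho_z-1|\le n^{-1/2}$.

We call $r_n$ the minimax rate if two things hold. Some estimator has error $O_{\mathbb P}(r_n)$ uniformly over $\mathcal P_n(s)$. And for some $t>0$ and all large $n$, every estimator has error at least $tr_n$ with probability at least $1/4$ somewhere in $\mathcal P_n(s)$.

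**Theorem 5.** *(a) Let $s$ be a positive integer. The minimax rate is $n^{-1/2}$ if $\kappa<1/2$, and*
$$n^{-(2s+1)/(4\kappa+4s)}$$
*if $\kappa>1/2$. It is attained by $\hat\theta$ with $m=s$ and empirical ranks.*

*(b) Let $0\le s<1$ and $\kappa>s-1/2$. The minimax rate is*
$$n^{-(2s+1)/(4\kappa+4)},$$
*which is slower than $n^{-1/2}$.*

For a simple crossing and two derivatives, part (a) gives $n^{-5/12}$.

Part (b) shows that the smoothness in Theorems 1 and 2 is minimal when $d=1$. Take any $s\in(1/2,1)$ and $\kappa\in(s-1/2,1/2)$. Then $\Omega<\infty$, and if the first stage is known to be $(q_0,q_1)$, the estimator $n^{-1}\sum_i\alpha_iY_i$ is unbiased with variance $O(1/n)$. Yet no estimator attains this rate uniformly over first stages too close to $(q_0,q_1)$ to be reliably distinguished from it. The estimator that attains the rate in (b) uses $(q_0,q_1)$ and $s$, so that part is a local minimax statement and makes no claim of adaptation.

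## 6 Conclusion

We have characterized when the average coefficients can be estimated at the parametric rate, and given one estimator that is rate optimal whether or not they can. The estimator requires no trimming and no prior knowledge of where the instrument has an effect. With one endogenous variable, a single derivative is the threshold at which estimating the ranks stops affecting the rate.

Our optimality results concern rates and not constants. In overidentified models, weights that reflect heteroskedasticity and the correlation of the rank errors may reduce the variance. We have also not determined the minimal smoothness for $d>1$, or treated rank estimators that converge more slowly than $n^{-1/2}$.

## A Proofs

The proofs rely on four lemmas, which are stated and proved at the end. Lemma 1 bounds the effect of moving the ranks, and Lemma 2 linearizes it. Lemma 3 is the compactness argument, and Lemma 4 gives the limit of the weights. We use three preliminary facts.

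*Finite nets.* Tightness in E4 has the following consequence. For every $\delta>0$ there is an $M\geq 1$ such that, for every $\eta>0$, there is a finite family of measurable, finitely valued functions $\tau$, bounded by $M$, with
$$\liminf_n\mathbb P\Big[\sup|G_n|\le M,\ \min_\tau\sup|G_n-\tau|\le\eta\Big]\ge1-\delta. \tag{11}$$
Whenever we use (11), we let $n\to\infty$, then $\eta\to0$, then $\delta\to0$.

*Stability.* Define $D_n^2\equiv\sup_{\|b\|\le1}\sum_i|b(\hat R_i)-b(R_i)|^2$. By Lemma 1, $D_n^2\le MN_n(M)$ on the event $\max_i|\hat R_i-R_i|\le M/\sqrt n$. In particular, $D_n=O_{\mathbb P}(1)$ under E4.

*Approximation.* If $\mathbb E(W'\gamma(R))^2<\infty$, then $W'\gamma(R)$ is a mean square limit of variables $W'b(R)$ with $b$ smooth. To see this, truncate $\gamma$ and then approximate the truncation under the law of $R$. If $\gamma$ vanishes off a relatively open set, then $b$ can be chosen to vanish off it too.

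Finally, (3) and (6) with $b=\beta$ give the decomposition
$$\hat\theta-\theta=\sum_ia_iU_i+\sum_i\Big(\frac cn-a_iW_i\Big)'\big(\beta(\hat R_i)-\beta(R_i)\big)+\frac1n\sum_i\big(c'\beta(R_i)-\theta\big)-\langle\hat g,\beta\rangle. \tag{12}$$
Conditional on $S_1,\dots,S_n$, the $a_i$ are constants and the $U_i$ are independent with mean zero.

### Proof of Theorem 1

(a) We have $\mathbb E\alpha^2=\Omega$ and $\mathbb E[\alpha W|R]=c$. Lemma 4 therefore gives
$$\frac1n\sum_i(na_i-\alpha_i)^2+n\|\hat g\|^2=o_{\mathbb P}(1). \tag{13}$$
Multiply (12) by $\sqrt n$. By (13), the last term is $o_{\mathbb P}(1)$. The first term differs from $n^{-1/2}\sum_i\alpha_iU_i$ by a variable with conditional mean zero and conditional variance at most $\sigma^2n^{-1}\sum_i(na_i-\alpha_i)^2$. By Lemma 2(b), (13) and the Cauchy–Schwarz inequality, the second term equals
$$\frac1n\sum_i(c-\alpha_iW_i)'\nabla\beta(R_i)G_n(S_i)+o_{\mathbb P}(1).$$
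The coefficient on $G_n(S_i)$ is a product of square integrable variables, so Lemma 2(a) applies. This gives the stated expansion. The variable $\zeta_{2i}$ is a function of $S_i$, and so is uncorrelated with $\zeta_{1i}$. The central limit theorem completes the proof.

(b) Under $\mathbb P_b$, the law of $Y$ given $S$ is $N(W'b(R),|W|^2)$. Since $|W|\ge1$, the Kullback–Leibler divergence between the sample laws under $b$ and $b'$ is at most $nQ(b-b')/2$. By Pinsker's inequality, their total variation distance satisfies
$$\mathrm{TV}_n(b,b')\le\tfrac12\sqrt{nQ(b-b')}. \tag{14}$$

Suppose that $\sqrt n(\tilde\theta-\ell(b))$ is bounded in probability under every smooth $b$. Then the complete metric space $C^\infty([0,1]^d;\mathbb R^p)$ is the union over $k\in\mathbb N$ of the sets
$$\mathcal F_k\equiv\big\{b:\ \mathbb P_b[\sqrt n|\tilde\theta-\ell(b)|>k]\le1/5\text{ for all }n\big\}.$$
These sets are closed, by (14) and Fatou's lemma. By Baire's theorem, some $\mathcal F_k$ has an interior point $b_0$.

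Proposition 1 gives a smooth $b$ with $Q(b)=1$ and $\ell(b)>2k$. For large $n$, both $b_0$ and $b_0+b/\sqrt n$ lie in $\mathcal F_k$. No estimate is within $k/\sqrt n$ of both of their values of $\theta$. By (14), the two error probabilities sum to at least $1/2$. This contradicts the bound $2/5$. ∎

### Proof of Theorem 2

(a) We may take $M\ge1$. Taking the constant function $b\equiv c$ in the definition of $\varepsilon_n$ and in (6) shows that $\varepsilon_n$ and $\hat\varepsilon$ are both at least $(nK^2+1)^{-1/2}$.

Consider the four terms of (12). The first has conditional variance at most $\sigma^2\hat\varepsilon^2$. The second is bounded by $(n^{-1/2}+K\hat\varepsilon)D_nL$. The third has variance at most $C_0^2L^2/n$. The fourth is bounded by $L\hat\varepsilon$.

Next we compare $\hat\varepsilon$ with $\varepsilon_n$. Let $g\in H$ solve
$$\ell(b)=n\mathbb E[g(R)'WW'b(R)]+\langle g,b\rangle\quad\text{for all } b\in H.$$
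Then $\varepsilon_n^2=nQ(g)+\|g\|^2$. Put $a_i^0\equiv W_i'g(R_i)$, $A_i\equiv c/n-a_i^0W_i$ and $\Lambda(b)\equiv\sum_iA_i'b(R_i)$. The functional $\Lambda$ is a sum of i.i.d. elements of a Hilbert space, and its mean is $\langle g,\cdot\rangle$. Hence
$$\mathbb E\sum_i(a_i^0)^2\le\varepsilon_n^2,\qquad\mathbb E\sum_i|A_i|^2\le\frac2n+2K^2\varepsilon_n^2,\qquad\mathbb E\|\Lambda\|^2\le\|g\|^2+C_0^2\,\mathbb E\sum_i|A_i|^2 .$$
For every $b$,
$$\hat\ell(b)=\sum_ia_i^0W_i'b(\hat R_i)+\Lambda(b)+\sum_iA_i'\big(b(\hat R_i)-b(R_i)\big).$$
Set $b=\hat g$, use (7), and divide by $\hat\varepsilon$ to get
$$\hat\varepsilon\le\Big(\sum_i(a_i^0)^2\Big)^{1/2}+\|\Lambda\|+D_n\Big(\sum_i|A_i|^2\Big)^{1/2}.$$
Outside an event of probability $\delta$, we have $D_n^2\le MN_n(M)$. Both claims follow by applying Markov's inequality at level $\delta/6$ to $N_n(M)$ and to the five second moments bounded above.

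(b) The function $b=g/\varepsilon_n$ has $nQ(b)+\|b\|^2=1$ and $\ell(b)=\varepsilon_n$. By (14), $\mathrm{TV}_n(0,b)\le1/2$. The probabilities of an error of at least $\varepsilon_n/2$ under $\mathbb P_0$ and $\mathbb P_b$ therefore sum to at least $1/2$. ∎

### Proof of Theorem 3

Let $\mathcal N\equiv\{b\in H:b(R)=0\text{ a.s.}\}$. We take the version of $\beta$ that is orthogonal to $\mathcal N$.

*Step 1: the pilot.* Let $\hat\phi_i\in H$ represent the functional $b\mapsto W_i'b(\hat R_i)$, and let $\hat{\mathbf Q}\equiv n^{-1}\sum_i\hat\phi_i\otimes\hat\phi_i$. Let $\mathbf Q$ be the operator associated with the quadratic form $Q$. By (4) and the law of large numbers in Hilbert–Schmidt norm, $\|\hat{\mathbf Q}-\mathbf Q\|=o_{\mathbb P}(1)$. With $t=n^{-1/4}$,
$$\tilde\beta-\beta=(\hat{\mathbf Q}+t)^{-1}\frac1n\sum_i\big(Y_i-W_i'\beta(\hat R_i)\big)\hat\phi_i-t(\hat{\mathbf Q}+t)^{-1}\beta .$$
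By E3 and $D_n=O_{\mathbb P}(1)$, the average has norm $O_{\mathbb P}(n^{-1/2})$. So the first term is $o_{\mathbb P}(1)$.

By I5, $\mathbf Q$ has null space $\mathcal N$, so $\beta$ is a limit of elements $\mathbf Qb$. The operator $t(\hat{\mathbf Q}+t)^{-1}$ is a contraction, and it maps $\mathbf Qb$ to an element of norm at most $(t+\|\hat{\mathbf Q}-\mathbf Q\|)\|b\|$. Hence $\|\tilde\beta-\beta\|=o_{\mathbb P}(1)$. It follows that
$$\max_i|\tilde\beta(\hat R_i)-\beta(R_i)|=o_{\mathbb P}(1),\qquad\frac1n\sum_i|\tilde\nabla_i-\nabla\beta(R_i)|^2=o_{\mathbb P}(1). \tag{15}$$
For the second statement, Lemma 1 bounds the mean square of the difference quotients of any $b$ by $O_{\mathbb P}(1)\|b\|^2$, uniformly in $b$. Also, $\mathbb E|\nabla b(R)|^2\le C\|b\|^2$. We may therefore replace both $\tilde\beta$ and $\beta$ by a fixed smooth function close to $\beta$, for which the statement is immediate.

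*Step 2: the size of the standard error.* Let $\sigma_i^2\equiv\mathbb E[U_i^2|S_i]$ and $\hat v^2\equiv\sum_ia_i^2\sigma_i^2+\|\hat g\|^2$. The ratio $\hat v/\hat\varepsilon$ is bounded above and away from zero. Lemma 3(b), applied to $\hat g/\hat\varepsilon$, gives $\max_i|a_i|=o_{\mathbb P}(\hat\varepsilon)$. The conditional variance of $\sum_ia_i^2U_i^2$ is therefore $o_{\mathbb P}(\hat\varepsilon^4)$. Together with (15), this shows that the first two terms of (8) sum to $\hat v^2(1+o_{\mathbb P}(1))$.

By Minkowski's inequality, (9) and (15),
$$\Big(\frac1n\sum_j\hat\zeta_{2j}^2\Big)^{1/2}\le O_{\mathbb P}(1)\Big(1+\sum_i\big|\tfrac cn-a_iW_i\big|\,|\tilde\nabla_i|\Big)=O_{\mathbb P}(\sqrt n\hat\varepsilon).$$
Thus $\hat v(1-o_{\mathbb P}(1))\le\widehat{se}=O_{\mathbb P}(\hat\varepsilon)$. By Theorem 2, $\hat\varepsilon=O_{\mathbb P}(\varepsilon_n)$.

*Step 3: the case $\Omega<\infty$.* By (13), $n\hat v^2\to_{\mathbb P}\mathbb E\zeta_{1i}^2>0$. It remains to show that $n^{-1}\sum_j(\hat\zeta_{2j}-\zeta_{2j})^2=o_{\mathbb P}(1)$. By (15), only the sum over $i$ in $\hat\zeta_{2j}$ needs attention.

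Let $\Gamma_i\equiv(c-\alpha_iW_i)'\nabla\beta(R_i)$. By (13) and (15),
$$\sum_i\big|(c/n-a_iW_i)'\tilde\nabla_i-\Gamma_i/n\big|=o_{\mathbb P}(1).$$
Minkowski's inequality and (9) then let us replace the sum by $n^{-1}\sum_i\Gamma_i\xi_j(S_i)$. The same inequality lets us truncate $\Gamma$, both here and in $\zeta_{2j}$, with arbitrarily small error. For bounded $\Gamma$, the terms with $i\ne j$ estimate $\mathbb E[\Gamma_i\xi_j(S_i)|j]$ with mean squared error $O(1/n)$. The term with $i=j$ is $O_{\mathbb P}(n^{-1/2})$ uniformly in $j$, by (9). Hence $n\,\widehat{se}^2$ converges in probability to the variance in Theorem 1.

*Step 4: the case $\Omega=\infty$.* For each smooth $b$ with $Q(b)>0$, (6) gives
$$n\hat\varepsilon^2\ge\frac{\hat\ell(b)^2}{n^{-1}\sum_i(W_i'b(\hat R_i))^2+\|b\|^2/n}\to_{\mathbb P}\frac{\ell(b)^2}{Q(b)} .$$
By Proposition 1, $\sqrt n\hat\varepsilon\to_{\mathbb P}\infty$. So the third term of (12) is $o_{\mathbb P}(\hat\varepsilon)$, as is the part of the second term that involves $c/n$. The fourth term is $o_{\mathbb P}(\hat\varepsilon)$ by Lemma 3(a).

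Consider the rest of the second term. By Lemma 2(b) and (11), it is $o_{\mathbb P}(\hat\varepsilon)$ provided that
$$n^{-1/2}\sum_ia_if(S_i)=o_{\mathbb P}(\hat\varepsilon)\quad\text{for each square integrable } f. \tag{16}$$
Write $f=W'\gamma(R)+f^\perp$, where $\gamma(R)=P(R)^{-1}\mathbb E[Wf|R]$. Both parts are square integrable, and $\mathbb E[Wf^\perp|R]=0$. Lemma 3(c) with $A=Wf^\perp$ gives (16) for $f^\perp$. By approximation and the Cauchy–Schwarz inequality, we may replace $W_i'\gamma(R_i)$ by $W_i'b(\hat R_i)$ for a smooth $b$. By (6), $\sum_ia_iW_i'b(\hat R_i)=O_{\mathbb P}(1)$. Since $n^{-1/2}=o_{\mathbb P}(\hat\varepsilon)$, this proves (16).

We now have $\hat\theta-\theta=\sum_ia_iU_i+o_{\mathbb P}(\hat v)$, and $\sum_i|a_i|^3/\hat v^3=o_{\mathbb P}(1)$. By Lindeberg's replacement argument, the bounded Lipschitz distance between the conditional law of $\sum_ia_iU_i/\hat v$ and $N(0,\sum_ia_i^2\sigma_i^2/\hat v^2)$ is $o_{\mathbb P}(1)$. This variance is at most one, so Step 2 gives the coverage bound. ∎

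### Proof of Theorem 4

We apply the lemmas with $T$ in place of $R$ and $H_{\mathcal J}$ in place of $H$. The density of $T$ is bounded, and $G_n$ now denotes the process in W4. Put
$$\alpha^*\equiv\frac{\mathbb 1[R\in\mathcal R]\,\alpha}{\lambda(\mathcal R)\,\omega(T)},\qquad\hat\ell(b)=\ell(b)\equiv\mathbb E[\alpha^*W'b(T)].$$
By W3, $\alpha^*$ is square integrable. The estimator is $\ell(\hat b)$ and the estimand is $\ell(b^*)$. Define $a_i$ and $\hat g$ by (6). Lemma 4 gives (13) with $\alpha^*$ in place of $\alpha$. The estimation error is
$$\sum_ia_i\omega(T_i)U_i+\sum_ia_ie_i-\langle\hat g,b^*\rangle,$$
where $e_i\equiv(\omega(\hat T_i)-\omega(T_i))Y_i-W_i'(b^*(\hat T_i)-b^*(T_i))$.

We may replace $e_i$ by $n^{-1/2}(\dot\omega(T_i)Y_i-W_i'\dot b^*(T_i))G_n(S_i)$, because the squared differences sum to $o_{\mathbb P}(1)$. For the term in $b^*$, this is Lemma 2(b). For the term in $\omega$, it follows by dominated convergence from W2 and the almost everywhere differentiability of $\omega$.

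We now argue as for Theorem 1(a), applying Lemma 2(a) with $\Gamma=\alpha^*(\dot\omega(T)Y-W'\dot b^*(T))$. By the product rule,
$$\mathbb E[\Gamma|S]=-\alpha^*\omega(T)W'\dot\beta(R)/\dot\psi(R).$$
The factors $\omega$ and $\dot\psi$ cancel against those in $\alpha^*$ and W4. This leaves the influence function $\zeta_i/\lambda(\mathcal R)$. ∎

*Verification for (10).* Take $\gamma=0$, $\mathcal R=[0,1]$ and $W=(1,X)'/|(1,X)|$, with $Y$ rescaled accordingly. Then $|Y|\le|B|$ and $\mathbb E[U^2|S]$ is bounded. By symmetry, we consider only $r$ near zero, where $t=\psi(r)\asymp r^{2/3}$ and $\omega(t)\asymp r^{4/9}$.

The quantities $|\beta(r)|$, $\mathbb E[|B|^2|R=r]$ and $\operatorname{tr}P(r)^{-1}$ grow at most as powers of $\log(1/r)$. Also, $|\dot\beta(r)|\le C/r$ and $\bar\omega(t)\le Ct^{-1/3}$. Up to logarithms, the integrands in W1 and W2 are therefore $O(t^{-2/3})$, and the integrand in W3 is $O(r^{-8/9})$. All three are integrable.

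For W4 we use the Chibisov–O'Reilly theorem (Shorack and Wellner, 1986). It implies that the uniform empirical process divided by $(r(1-r))^{1/3}$ converges weakly, in supremum norm, to a continuous process that vanishes at both endpoints. The inequality $|\psi(r')-\psi(r)|\le\frac32\dot\psi(r)|r'-r|$ then controls ranks near the endpoints. The mean value theorem handles the remaining ranks.

### Proof of Theorem 5

Constants may depend on $s$ and $\kappa$. Let $k$ be a smooth function supported in $[-2,2]$ and equal to one on $[-1,1]$, with $\int u^jk(u)du=0$ for integers $0\le j<\max(s,1)$. For small $h$, put $k_h(r)\equiv k((r-\frac12)/h)$ and $w\equiv(1-k_h)/\Delta$. Then
$$\Big|\int k_hb_1\Big|\lesssim h^{s+1/2}\|b\|_s. \tag{17}$$
For $s=0$ this is the Cauchy–Schwarz inequality, and for positive integers it follows from Taylor's formula. For $0<s<1$ it follows by interpolation. Let $f_0\ge0$ be a nonzero smooth function supported in $[2,3]$.

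(a) First let $\rho_0$ and $\rho_1$ be the identity. Then $Q(b)\ge\frac14\int\Delta^2b_1^2$. If $\kappa<1/2$, Proposition 1 gives $\varepsilon_n\asymp n^{-1/2}$. If $\kappa>1/2$, take $h=n^{-1/(2\kappa+2s)}$. Since $\ell(b)=\int k_hb_1+\int w\Delta b_1$ and $\int w^2\lesssim h^{1-2\kappa}$,
$$\varepsilon_n^2\lesssim h^{2s+1}+h^{1-2\kappa}/n\asymp h^{2s+1}.$$
For the reverse inequality, take $b_1(r)=f_0((r-\frac12)/h)$ and $b_0(r)=-rb_1(r)$. Then $\ell(b)\asymp h$ and $nQ(b)+\|b\|_s^2\lesssim h^{1-2s}$. The lower bound now follows from Theorem 2(b), whose models lie in $\mathcal P_n(s)$ because $|W|^2\le5$.

For general $\rho_z$, we have $|\rho_z(r)-r|\le n^{-1/2}$. The Cauchy–Schwarz inequality and Fubini's theorem give
$$\|b\circ\rho_z-b\|_0\lesssim n^{-1/2}\|b\|_1. \tag{18}$$
Let $Q_\rho$ be the quadratic form for the perturbed first stage. A change of variables and (18) give $nQ(b)\lesssim nQ_\rho(b)+\|b\|_s^2$. So the perturbation increases $\varepsilon_n$ by at most a constant factor, and Theorem 2(a) gives the upper bound.

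(b) Let $h=n^{-1/(2\kappa+2)}$. Then $h^{\kappa+1}=n^{-1/2}$, and the claimed rate is $h^{s+1/2}$.

*Lower bound.* For a small constant $t>0$, set $\delta=tn^{-1/2}$, $A=th^{s-1/2}$ and $f(r)=Af_0((r-\frac12)/h)$. We construct two models. In both, $\rho_0$ is the identity and $B=\beta(R)+(\eta,0)'$, with $\eta$ an independent standard normal variable.

In the first model, $\rho_1$ is the identity and $\beta=(f,0)'$, so $\theta=0$. In the second, $\rho_1(r)=r+\delta\varphi(r)$, where $\varphi$ is smooth, compactly supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. With $\Delta_\delta(r)\equiv q_1(r+\delta)-r$, its coefficients are
$$\beta_1(r)=\frac{f(r+\delta)-f(r)}{\Delta_\delta(r)},\qquad\beta_0(r)=f(r)-r\beta_1(r),$$
where $\beta_1=0$ whenever the numerator vanishes.

For large $n$, these functions are supported where $r-\frac12\in[h,3h]$. On that set, $\Delta_\delta\asymp h^\kappa$ and $|\dot\Delta_\delta|\lesssim h^{\kappa-1}$. Hence $|\beta|\lesssim A$ and $|\dot\beta|\lesssim A/h$ in both models. It follows that $\|\beta\|_s\le\|\beta\|_0^{1-s}\|\beta\|_1^s\lesssim t$. For small $t$, both models lie in $\mathcal P_n(s)$.

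By construction, $Y$ given $Z=z$ and $X=q_z(u)$ is distributed $N(f(u),1)$ in both models. The two laws of $S$ have likelihood ratio $1+O(\delta)$. So the sample Kullback–Leibler divergence is $O(t^2)$, and the total variation distance is at most $1/2$ for small $t$. In the second model,
$$\theta=\int f(r)\Big(\frac1{\Delta_\delta(r-\delta)}-\frac1{\Delta_\delta(r)}\Big)dr\gtrsim Ah\cdot\frac{\delta h^{\kappa-1}}{h^{2\kappa}}=t^2h^{s+1/2}.$$
The two-point argument of Theorem 2(b) gives the lower bound.

*Upper bound.* Consider
$$\tilde\theta=\frac2n\sum_i(2Z_i-1)\,w\big(q_{Z_i}^{-1}(X_i)\big)Y_i .$$
With $\Phi_z\equiv w\cdot(1,q_z)'$, its mean is $\sum_z(2z-1)\int(\Phi_z\circ\rho_z)'\beta$. When the $\rho_z$ are the identity, this equals $\theta-\int k_h\beta_1$, and (17) bounds the bias.

For general $\rho_z$, consider the bilinear form $\int(\Phi\circ\rho_z-\Phi)'\beta$. By (18), it is $O(n^{-1/2}\|\Phi\|_1\|\beta\|_0)$. Changing variables first shows that it is also $O(n^{-1/2}\|\Phi\|_0\|\beta\|_1)$. By interpolation, it is $O(n^{-1/2}\|\Phi\|_{1-s}\|\beta\|_s)$.

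Split $\Phi_z$ by a smooth dyadic partition of unity in $|r-\frac12|$. The piece at distance $u\gtrsim h$ is $O(u^{-\kappa})$, has derivative $O(u^{-\kappa-1})$, and has support of length $O(u)$. Its norm of order $1-s$ is therefore $O(u^{s-\kappa-1/2})$. Summing the geometric series gives $\|\Phi_z\|_{1-s}\lesssim h^{s-\kappa-1/2}$. The total bias is thus $O(h^{s+1/2})$.

The variance is at most a constant times $n^{-1}\sum_z\int(w\circ\rho_z)^2(1+|\beta|^2)$. If $s\le1/2$, this is $O(n^{-1}h^{-2\kappa})=O(h^2)$. If $s>1/2$, then $\beta$ is bounded and the variance is $O(n^{-1}\|\Phi_0\|_{1-s}^2)$. In both cases it is $O(h^{2s+1})$. ∎

### Proof of Proposition 2

Part (a) is Donsker's theorem applied in each cell. For (b), we extend the convexity argument of Pollard (1991) to extreme ranks.

Write $\bar u\equiv\min(u,1-u)$. Up to scale, a subgradient of the quantile regression objective at $\pi(u)+v/\sqrt n$ is
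$$\Psi_n(v,u)\equiv n^{-1/2}\sum_iZ_i\big(\mathbb 1[X_i\le Z_i'(\pi(u)+v/\sqrt n)]-u\big).$$
The summands form a bounded Donsker class, and the conditional density of $X$ is bounded. Let $c_1\equiv c_0/\sup|Z|$. If $|v|\le c_1\sqrt n\,\bar u$, the threshold stays in the conditional support of $X$, where the density is uniformly continuous. Hence, uniformly over such $(v,u)$ with $v$ bounded,
$$\Psi_n(v,u)=J(u)\big(v-v_n(u)\big)+o_{\mathbb P}(1),\qquad v_n(u)\equiv-J(u)^{-1}\Psi_n(0,u).$$
The process $v_n$ is asymptotically tight and equicontinuous, and it vanishes at $0$ and $1$.

Fix $\eta>0$. With probability approaching one, $|v_n(u)|\le c_1\sqrt n\,\bar u/2$ whenever $\sqrt n\,\bar u\ge\eta$. Indeed, $v_n$ is uniformly $o_{\mathbb P}(1)$ where $\bar u\le n^{-1/4}$, and uniformly $O_{\mathbb P}(1)$ elsewhere. Take any fixed radius below $c_1\eta/2$. On the sphere of that radius around $v_n(u)$, we then have $(v-v_n(u))'\Psi_n(v,u)>0$ for all such $u$, with probability approaching one. By convexity, the minimizer lies inside the sphere. Thus
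$$\sqrt n(\hat\pi(u)-\pi(u))=v_n(u)+o_{\mathbb P}(1)\quad\text{uniformly over }\sqrt n\,\bar u\ge\eta .$$

Let $x=z'\pi(r)$. For these $u$, the event $z'\hat\pi(u)\le x$ agrees with $u\le r$ unless $|u-r|=O_{\mathbb P}(n^{-1/2})$. In that range it reads
$$\sqrt n(u-r)z'\dot\pi(r)+z'v_n(r)+o_{\mathbb P}(1)\le0,$$
uniformly in $(r,z)$. The remaining values of $u$ have measure $2\eta/\sqrt n$. The implied cutoff for $u$ can leave $[0,1]$ only if $\bar r=O_{\mathbb P}(n^{-1/2})$, in which case $v_n(r)=o_{\mathbb P}(1)$. Therefore
$$\sup_{r,z}\big|G_n(x,z)+z'v_n(r)/z'\dot\pi(r)\big|\le2\eta+o_{\mathbb P}(1).$$
Since $\eta$ is arbitrary, both the expansion and tightness follow. ∎

### Lemmas

To cover Theorem 4, we state the lemmas in a slightly wider setting. We maintain I4 and E1, and from Lemma 2 onward also E4. The variable $R$ is any $[0,1]^d$-valued function of $S$ with a Lebesgue density $f_R$, which is bounded if $m=1$. In Lemmas 3 and 4, $H$ may be replaced by $H_{\mathcal J}$ for a relatively open set $\mathcal J$, and I5 is needed only on $\{R\in\mathcal J\}$. An expectation involving a random function integrates over a new observation with that function held fixed.

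**Lemma 1.** *For each $M\ge1$ there is a random variable $N_n(M)$ with $\mathbb EN_n(M)\le CM$ such that, for all $b$ and all vectors $t_i,t_i'$ of length at most $M$,*
$$\sum_i\big|b(R_i+t_i/\sqrt n)-b(R_i+t_i'/\sqrt n)\big|^2\le N_n(M)\,\|b\|^2\max_i|t_i-t_i'| .$$
*The constant $C$ depends only on $m$, $d$ and, if $m=1$, on $\sup f_R$.*

**Proof.** If $m>1+d/2$, this follows from the uniform bound on $\nabla b$. If $d=m=1$, the Cauchy–Schwarz inequality bounds the left side by
$$\frac{\max_i|t_i-t_i'|}{\sqrt n}\int|\dot b(r)|^2\,\#\{i:|R_i-r|\le M/\sqrt n\}\,dr .$$
Partition the line into intervals of length $2M/\sqrt n$, and let $n_k$ be the number of ranks in the $k$th interval. The count in the integral is at most $2\max_kn_k$. Finally,
$$\mathbb E\max_kn_k\le\max_k\mathbb En_k+\Big(\sum_k\operatorname{Var}n_k\Big)^{1/2}\le(2M\sup f_R+1)\sqrt n .\qquad∎$$

**Lemma 2.** *(a) If $\Gamma_i$ is an integrable row vector determined by observation $i$, then*
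$$\frac1n\sum_i\Gamma_iG_n(S_i)=\frac1{\sqrt n}\sum_j\mathbb E[\Gamma\xi_j(S)|j]+o_{\mathbb P}(1).$$
*The summands on the right have mean zero and finite variance.*

*(b) For each $b\in H$,*
$$\sum_i\big|b(\hat R_i)-b(R_i)-n^{-1/2}\nabla b(R_i)G_n(S_i)\big|^2=o_{\mathbb P}(1).$$

**Proof.** (a) Apply the law of large numbers to $\Gamma\tau(S)$ for each $\tau$ in (11). This shows that the left side is $\mathbb E[\Gamma G_n(S)]+o_{\mathbb P}(1)$. Now insert the expansion in E4. By Minkowski's integral inequality, each summand has second moment at most $(\mathbb E|\Gamma|)^2\sup_{x,z}\mathbb E|\xi_j(x,z)|^2$. Its mean is zero by Fubini's theorem.

(b) For smooth $b$, this follows from the mean value theorem. For any $b$, the left side is at most
$$2D_n^2\|b\|^2+2\sup|G_n|^2\,\frac1n\sum_i|\nabla b(R_i)|^2,$$
and $\mathbb E|\nabla b(R)|^2\le C\|b\|^2$. Smooth functions are dense, so the general case follows. ∎

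**Lemma 3.** *Let $u_n$ be random elements of $H$ with $\|u_n\|\le1$ and $\sum_i(W_i'u_n(\hat R_i))^2\le1$. Let $\mathcal N\equiv\{b\in H:b(R)=0\text{ a.s.}\}$. Then:*

*(a) $\Lambda(u_n)=o_{\mathbb P}(1)$ for every bounded linear functional $\Lambda$ that vanishes on $\mathcal N$;*

*(b) $\max_i|u_n(\hat R_i)|=o_{\mathbb P}(1)$;*

*(c) for every square integrable vector $A=A(S)$,*
$$n^{-1/2}\sum_i\big(A_i'u_n(\hat R_i)-\mathbb E[A'u_n(R)]\big)=o_{\mathbb P}(1).$$

**Proof.** We have $\sum_i(W_i'u_n(R_i))^2\le2+2K^2D_n^2$. By the law of large numbers in Hilbert–Schmidt norm, $n^{-1}\sum_i(W_i'b(R_i))^2$ converges to $Q(b)$ uniformly over $\|b\|\le1$. Hence $Q(u_n)=o_{\mathbb P}(1)$.

Let $b_k$ be any deterministic sequence in the unit ball with $Q(b_k)\to0$. By (4) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges both weakly and uniformly. The limit has $Q=0$, so it lies in $\mathcal N$ by I5. By continuity, it vanishes on the support of $R$. Therefore
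$$\sup\Big\{|\Lambda(b)|+\sup_{r\in\operatorname{supp}R}|b(r)|:\ \|b\|\le1,\ Q(b)\le t\Big\}\to0\quad\text{as }t\to0 .$$
This proves (a) and, with (4), also (b).

For (c), let $\tau$ be a member of the net (11) within $\eta$ of $G_n$. By Lemma 1, replacing $\hat R_i$ by $R_i+\tau(S_i)/\sqrt n$ changes the expression by at most
$$\Big(\frac1n\sum_i|A_i|^2\Big)^{1/2}\big(\eta N_n(M)\big)^{1/2}.$$
So it suffices to treat a fixed $\tau$. Put $d_i(b)\equiv A_i'\big(b(R_i+\tau(S_i)/\sqrt n)-b(R_i)\big)$. The expression becomes the sum of three linear functionals, each evaluated at $u_n$:
$$\frac1{\sqrt n}\sum_i\big(A_i'b(R_i)-\mathbb E[A'b(R)]\big),\qquad\frac1{\sqrt n}\sum_i\big(d_i(b)-\mathbb Ed_i(b)\big),\qquad\sqrt n\,\mathbb Ed_1(b).$$

The first is a normalized sum of centered, square integrable, i.i.d. elements of $\mathcal N^\perp$. Expand it in an orthonormal basis of $\mathcal N^\perp$. Each coefficient is $O_{\mathbb P}(1)$, and the mean square norm of the tail is small uniformly in $n$. By (a), its value at $u_n$ is $o_{\mathbb P}(1)$.

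By (4), the second has mean square norm at most $C_0^2Mn^{-1/2}\mathbb E|A|^2$, which tends to zero.

The third converges to $\Lambda(b)\equiv\mathbb E[A'\nabla b(R)\tau(S)]$, uniformly over $\|b\|\le1$. If $m>1+d/2$, this follows from the equicontinuity of $\nabla b$. If $d=m=1$, let $\tau_k$ denote the finitely many values of $\tau$. Let $\mu_k(r)\equiv\mathbb E[A\mathbb 1[\tau(S)=\tau_k]|R=r]f_R(r)$, which belongs to $L^2(\mathbb R)$. Then
$$\sqrt n\,\mathbb Ed_1(b)=\sum_k\tau_k\int_0^1\!\!\int\mu_k(r-v\tau_k/\sqrt n)'\,\dot b(r)\,dr\,dv,$$
and the convergence follows from the continuity of translation in $L^2$.

The gradient of a Sobolev function is zero almost everywhere on the function's zero set. Since $R$ has a density, $\Lambda$ vanishes on $\mathcal N$. Part (a) now gives $\Lambda(u_n)=o_{\mathbb P}(1)$. ∎

**Lemma 4.** *Suppose that $\ell(b)=\mathbb E[\alpha W'b(R)]$, where $\alpha=W'\gamma(R)$, $0<\mathbb E\alpha^2<\infty$ and $\gamma$ vanishes off $\mathcal J$. Suppose that either $\hat\ell=\ell$, or $\ell$ and $\hat\ell$ are as in Sections 2 and 3. Then the solution of (6) satisfies*
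$$\frac1n\sum_i(na_i-\alpha_i)^2+n\|\hat g\|^2=o_{\mathbb P}(1).$$

**Proof.** By (7), $u_n=\hat g/\hat\varepsilon$ satisfies the conditions of Lemma 3. Apply part (c) with $A=\alpha W$ and, if $\hat\ell\ne\ell$, also with $A=c$. Both $\sum_ia_i\alpha_i$ and $n\hat\ell(\hat g)$ then equal $n\ell(\hat g)+o_{\mathbb P}(\sqrt n\hat\varepsilon)$. Hence
$$n\hat\varepsilon^2=\sum_ia_i\alpha_i+o_{\mathbb P}(\sqrt n\hat\varepsilon). \tag{19}$$
Since $|\sum_ia_i\alpha_i|\le\sqrt n\hat\varepsilon\,(n^{-1}\sum_i\alpha_i^2)^{1/2}$, it follows that $\sqrt n\hat\varepsilon=O_{\mathbb P}(1)$.

For fixed $b$, (6) now gives
$$\sum_ia_iW_i'b(\hat R_i)=\hat\ell(b)-\langle\hat g,b\rangle\to_{\mathbb P}\mathbb E[\alpha W'b(R)].$$
The left side differs from $\sum_ia_i\alpha_i$ by at most $\sqrt n\hat\varepsilon\,\{\mathbb E(\alpha-W'b(R))^2+o_{\mathbb P}(1)\}^{1/2}$. Letting $W'b(R)$ approach $\alpha$ in mean square shows that $\sum_ia_i\alpha_i\to_{\mathbb P}\mathbb E\alpha^2$. By (19), $n\hat\varepsilon^2$ has the same limit. Finally, by (7),
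$$\frac1n\sum_i(na_i-\alpha_i)^2+n\|\hat g\|^2=n\hat\varepsilon^2-2\sum_ia_i\alpha_i+\frac1n\sum_i\alpha_i^2\to_{\mathbb P}0 .\qquad∎$$

## References

Armstrong, T. B. and M. Kolesár (2018): "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

Benson, D., M. A. Masten and A. Torgovitsky (2022): "ivcrc: An Instrumental Variables Estimator for the Correlated Random Coefficients Model," Finance and Economics Discussion Series 2020-046r1.

Bing, X., X. He and C. Wang (2025): "Kernel Ridge Regression with Predicted Feature Inputs and Applications to Factor-Based Nonparametric Regression," arXiv:2505.20022.

Chen, Y., H. Jin and Y. Ren (2026): "Local Polynomial Estimation in Irregular Correlated Random Coefficient Panel Data Models," arXiv:2610.32846.

Chernozhukov, V., I. Fernández-Val and A. Galichon (2010): "Quantile and Probability Curves Without Crossing," *Econometrica*, 78, 1093–1125.

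Chernozhukov, V., I. Fernández-Val, W. Newey, S. Stouli and F. Vella (2020): "Semiparametric Estimation of Structural Functions in Nonseparable Triangular Models," *Quantitative Economics*, 11, 503–533.

Dong, Y. and Y.-Y. Lee (2023): "Doubly Robust Identification of Causal Effects of a Continuous Treatment using Discrete Instruments," arXiv:2310.18504.

Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

Florens, J. P., J. J. Heckman, C. Meghir and E. Vytlacil (2008): "Identification of Treatment Effects Using Control Functions in Models With Continuous, Endogenous Treatment and Heterogeneous Effects," *Econometrica*, 76, 1191–1206.

Graham, B. S. and J. L. Powell (2012): "Identification and Estimation of Average Partial Effects in 'Irregular' Correlated Random Coefficient Panel Data Models," *Econometrica*, 80, 2105–2152.

Hahn, J. and G. Ridder (2013): "Asymptotic Variance of Semiparametric Estimators With Generated Regressors," *Econometrica*, 81, 315–340.

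Heckman, J. and E. Vytlacil (1998): "Instrumental Variables Methods for the Correlated Random Coefficient Model," *The Journal of Human Resources*, 33, 974–987.

Hirshberg, D. A., A. Maleki and J. Zubizarreta (2019): "Minimax Linear Estimation of the Retargeted Mean," arXiv:1901.10296.

Hirshberg, D. A. and S. Wager (2021): "Augmented Minimax Linear Estimation," *The Annals of Statistics*, 49, 3206–3227.

Imbens, G. W. and W. K. Newey (2009): "Identification and Estimation of Triangular Simultaneous Equations Models Without Additivity," *Econometrica*, 77, 1481–1512.

Khan, S. and E. Tamer (2010): "Irregular Identification, Support Conditions, and Inverse Weight Estimation," *Econometrica*, 78, 2021–2042.

Mammen, E., C. Rothe and M. Schienle (2012): "Nonparametric Regression With Nonparametrically Generated Covariates," *The Annals of Statistics*, 40, 1132–1170.

Masten, M. A. and A. Torgovitsky (2014): "Instrumental Variables Estimation of a Generalized Correlated Random Coefficients Model," arXiv:1310.6643.

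Masten, M. A. and A. Torgovitsky (2016): "Identification of Instrumental Variable Correlated Random Coefficients Models," *The Review of Economics and Statistics*, 98, 1001–1005.

Mou, W., P. Ding, M. J. Wainwright and P. L. Bartlett (2023): "Kernel-Based Off-Policy Estimation Without Overlap: Instance Optimality Beyond Semiparametric Efficiency," arXiv:2301.06240.

Newey, W. K. and S. Stouli (2018): "Heterogenous Coefficients, Discrete Instruments, and Identification of Treatment Effects," arXiv:1811.09837. Revised as "Identification of Treatment Effects under Limited Exogenous Variation."

Pollard, D. (1991): "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

Shorack, G. R. and J. A. Wellner (1986): *Empirical Processes with Applications to Statistics*, Wiley.

van der Vaart, A. W. (1991): "On Differentiable Functionals," *The Annals of Statistics*, 19, 178–204.
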